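# The Price of a Hidden Dependence Graph: Local Rewards and Ruzsa–Szemerédi Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Local rewards help a team learn when a sparse dependence graph says who affects whom. That graph is usually not given, and it is natural to hope that logarithmically many episodes reveal enough of it. We show that this hope fails, and we identify the quantity that governs the cost. For every family of candidate parent sets, the number of episodes needed to learn a near-optimal policy from a worst-case policy class is the family's Ruzsa–Szemerédi number, up to a logarithmic factor and a change in its density parameter. The result covers unknown stochastic dynamics and state-dependent graphs. The upper bound also produces a graph and a model that are accurate under every available policy. For $N$ agents with pairwise interactions and fixed local spaces, a known graph allows $O(1)$ episodes. A hidden graph requires $N^{\Omega(1/\log\log N)}$ episodes, yet $o(N)$ always suffice, whereas a team reward requires $\Omega(N)$. With polylogarithmically many actions and parent sets of size $d$, the cost can reach $N^{d-1-\alpha}$ for any $\alpha>0$, and the exponent $d-1$ is optimal.

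## 1 Introduction

In cooperative multi-agent reinforcement learning, a single team reward hides the contribution of each agent. The amount of experience needed then grows with the size of the team (Bagnell and Ng, 2005). Local rewards keep the contributions apart, but using them for the common objective requires knowing which agents influence which rewards.

Le and Ta (2026) encode this knowledge in a state-dependent dependence graph, and use it to remove irrelevant rewards from the policy gradient. Because the graph is rarely available, they also propose to learn it. Their sample complexity analysis assumes the true graph, and their graph learner comes without a sample guarantee. Guarantees for exploration with unknown structure in factored MDPs grow at least linearly with the number of candidate parent sets (Diuk et al., 2009; Rosenberg and Mansour, 2021). On the other hand, describing a sparse graph takes only $O(\log N)$ bits per agent. This leaves an exponential gap, and we ask:

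> *How much of the advantage of local rewards survives when the dependence graph has to be discovered?*

The answer is a classical quantity from extremal combinatorics: the number of large induced matchings that fit inside the family of candidate parent sets. We make three contributions.

First, we characterize the sample complexity for every candidate family, from full knowledge of the graph to none (Theorem 4.1). The main work is the upper bound, which shows that induced matchings are essentially the only obstruction to learning.

Second, we derive unconditional separations between known graphs, hidden graphs and team rewards (Corollary 4.2 and Proposition 4.6).

Third, we show that with shared linear policies and polylogarithmically many actions, trying the candidates one at a time is nearly optimal (Theorem 4.5).

Related work is discussed in Appendix A, and the proofs are in Appendices B and C.

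## 2 Problem Setting and Notation

**Networked multi-agent MDP.** We use the model of Le and Ta (2026). Each agent $i\in[N]$ has a state $s^i\in\mathcal S$ and an action $a^i\in\mathcal A$. Both sets are finite, with $|\mathcal S|\ge4$ and $|\mathcal A|\ge2$. Write $x^i=(s^i,a^i)$, $x=(x^1,\dots,x^N)$ and $q=|\mathcal S||\mathcal A|$.

A *model* $M$ gives each agent a parent set $\mathrm{Pa}^i_M(s^i)\ni i$ and a kernel $P^M_i(\cdot\mid x)$ on $\mathcal S$. The kernel depends only on $(x^j:j\in\mathrm{Pa}^i_M(s^i))$. Given $x$, the next states of the agents are independent. The parent sets form the *dependence graph*.

**Plans and rewards.** A *plan* $\pi$ consists of an initial distribution on $\mathcal S^N$ and local policies $\pi_i(a^i\mid s^i)$. The available plans form a finite set $\Pi$ of any size. This set can express parameter sharing, joint action constraints, or a choice of starting formations. For known local rewards $r^i:\mathcal S\times\mathcal A\to[0,1]$, the normalized team return is

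$$J_M(\pi)=\frac{1-\gamma}{N}\sum_{i}\sum_{t\ge0}\gamma^t\,\mathbb E^{M,\pi}\,r^i(x^i_t).$$

Unknown binary rewards that depend on an agent's parents are covered by storing the latest reward in the local state.

**Knowledge of the graph.** A *candidate family* $\mathcal C$ is a collection of subsets of $[N]$ with sizes between $2$ and $d$. Each agent lies in at most $D\ge1$ of them. The class $\mathcal M(\mathcal C)$ consists of all models such that:

1. every $\mathrm{Pa}^i_M(s)$ is either $\{i\}$ or a member of $\mathcal C$;
2. at every joint state, each agent lies in at most $d$ of the $N$ parent sets.

Thus the true graph is sparse in both directions, however large $D$ is.

**Learning.** The learner knows $\mathcal C$, $\Pi$ and $r$, but not $M$. In each episode it chooses a plan and observes the resulting joint states and actions. At the end it outputs $\hat\pi\in\Pi$. Let $K(\mathcal C,\varepsilon)$ be the least number of episodes with which, for every $\Pi$ and $r$, some randomized learner achieves

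$$\sup_{M\in\mathcal M(\mathcal C)}\mathbb E\Big[\max_{\pi\in\Pi}J_M(\pi)-J_M(\hat\pi)\Big]\le\varepsilon .$$

**Induced matchings.** We call the members of $\mathcal C$ edges. A matching $F$ is a set of disjoint edges, and $V(F)$ is their union.

**Definition 2.1 (Ruzsa–Szemerédi number).** $\mathrm{RS}(\mathcal C,\delta)$ is the largest $R$ for which there are matchings $F_1,\dots,F_R\subseteq\mathcal C$, each with at least $\delta N$ edges, such that no edge of $F_l$ is contained in $V(F_{l'})$ when $l\ne l'$.

For the complete graph, this is the usual maximum number of induced matchings in a Ruzsa–Szemerédi graph. The matchings are edge-disjoint, so $\mathrm{RS}(\mathcal C,\delta)\le D/(2\delta)$.

**Distances.** The Hellinger distance $h$ is given by $h(p,p')^2=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. It is a metric and obeys data processing. Its square is convex, $\mathrm{TV}\le h$, and $h^2\le\|p-p'\|_1$. For two models, set

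$$\tau_{M,B}(x)=\frac1N\sum_j\mathrm{TV}\big(P_j^M(\cdot\mid x),P_j^B(\cdot\mid x)\big).$$

## 3 Motivation: When Local Rewards Reveal Nothing

An episode returns $N$ local rewards, so it tests about $N$ hidden edges at once. One might expect a wrong plan to succeed on a few edges by accident, and so expose the graph. The following structure rules out such accidents.

**Definition 3.1.** A *signature system* in $\mathcal C$, of size $R$ and density $\delta$, consists of words $y_1,\dots,y_R\in\Sigma^N$ and matchings $F_1,\dots,F_R\subseteq\mathcal C$ with at least $\delta N$ edges each. Whenever $l'\ne l$, the words $y_l$ and $y_{l'}$ must differ somewhere on every edge of $F_l$.

The matchings in Definition 2.1 give a binary system, by taking $y_l$ to be the indicator of $V(F_l)$.

Suppose $\Sigma\subseteq\mathcal A$. We use a start state and two absorbing states, *win* and *lose*, with reward $1$ only in *win*. Under plan $\pi^l$, all agents begin in the start state and agent $i$ always plays $y_l^i$. In model $M_l$, an agent's parent set is the edge of $F_l$ containing it. The agent wins exactly when the first actions on that edge agree with $y_l$. Agents outside $V(F_l)$ have only themselves as parents, and they lose.

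In $M_l$, plan $\pi^l$ makes a constant fraction of the team win. Every other plan makes every agent lose.

**Proposition 3.2.** *If $\mathcal C$ has a signature system of size $R$ and density $\delta$ with $|\Sigma|\le|\mathcal A|$, then $K(\mathcal C,\varepsilon)\ge R/2-1$ for all $\varepsilon\le\gamma\delta$.*

A binary word can instead be placed in the initial state, using two start states and transitions that ignore actions. The bound then holds for a team that chooses among $R$ formations and has unrestricted local policies.

## 4 Method

### 4.1 Exploring where two posterior samples disagree

Fix a horizon $H$, and define

$$\mathcal E_\pi(M,B)=\sum_{t<H}\mathbb E^{M,\pi}\tau_{M,B}(x_t),\qquad \mathcal L(M,B)=\max_{\pi\in\Pi}\mathcal E_\pi(M,B).$$

**Algorithm 1.** The input is a finitely supported prior on $\mathcal M(\mathcal C)$. In episode $k=1,\dots,K$:

1. Draw $M_k'$ and $M_k''$ independently from the posterior.
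2. Run a plan $\pi_k$ that maximizes $\mathcal E_\pi(M_k',M_k'')$.
3. Update the posterior using $x_0,\dots,x_H$.

Return $M_k''$ for a uniformly random $k$.

Our analysis is uniform over priors, so minimax duality turns it into a guarantee for every fixed model.

### 4.2 Sample complexity analysis

**Theorem 4.1.** *Fix $\gamma,\varepsilon\in(0,1)$ and $d\ge2$. There is $c=c(\gamma,\varepsilon,d)$ such that the following holds for all $N,\mathcal S,\mathcal A$ and $\mathcal C$. With $\kappa=q^c$ and $R=1+\mathrm{RS}(\mathcal C,1/\kappa)$,*

$$\tfrac12\,\mathrm{RS}(\mathcal C,\varepsilon/\gamma)-1\;\le\;K(\mathcal C,\varepsilon)\;\le\;\kappa\,R\,\log\Big(2+\frac DR\Big).$$

*The upper bound is attained by a learner that does not use the functions $r^i$. For every $M\in\mathcal M(\mathcal C)$, it returns $\widehat M\in\mathcal M(\mathcal C)$ satisfying*

$$\mathbb E\max_{\pi}\,(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^{M,\pi}\tau_{M,\widehat M}(x_t)\le\varepsilon,\qquad \mathbb E\sup_{\pi,r}|J_M(\pi)-J_{\widehat M}(\pi)|\le\frac\varepsilon2 .\tag{1}$$

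The first quantity in (1) is an average per-agent transition error, of the kind that Le and Ta's graph learner is designed to reduce. Here it is controlled under all plans at once.

**Corollary 4.2.** *Fix $\gamma,d,q$ and $\varepsilon\le\gamma/128$. Then the following bounds hold.*

| Knowledge of the graph | Episodes |
|---|---|
| The graph is known | $O(1)$ |
| $\mathcal C$ is any $D$-regular graph | at least $D^{\Omega(1/\log\log D)}$, at most $O(D)$ |
| $\mathcal C$ is the $D$-dimensional hypercube | $\Theta(D)$ |
| $\mathcal C$ is the complete graph | at least $N^{\Omega(1/\log\log N)}$, at most $o(N)$ |

**Remark 4.3.** Fix $\gamma,d,q$ and any sequence of families with $D\to\infty$. Theorem 4.1 gives two exact equivalences:

- $K=o(D)$ for every $\varepsilon$ if and only if $\mathrm{RS}=o(D)$ for every $\delta$.
- For each $\beta\ge0$, $K\le D^{\beta+o(1)}$ for every $\varepsilon$ if and only if $\mathrm{RS}\le D^{\beta+o(1)}$ for every $\delta$.

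For pairwise interactions with no knowledge of the graph, the optimal learning exponent is therefore the exponent of the Ruzsa–Szemerédi problem with linear-size matchings.

### 4.3 Rare patterns force induced matchings

The converse to Section 3 rests on the next lemma. The sets in it may depend arbitrarily on the word.

**Lemma 4.4.** *Let $Y\in\Sigma^N$ be a random word with law $\lambda$. Let $e_1,\dots,e_N$ be random sets, jointly distributed with $Y$. Suppose each $e_j$ is $\{j\}$ or a member of $\mathcal C$, and each agent lies in at most $d$ of them. For $\eta\in(0,1)$, put*

$$\xi=\frac{\eta}{4|\Sigma|^d},\qquad T=\Big\lceil\frac{1+\mathrm{RS}(\mathcal C,\xi/d^2)}{\xi}\Big\rceil .$$

*Call $j$ rare if $\lambda\{y:y=Y\text{ on }e_j\}<1/(2T)$. Then the expected number of rare indices is at most $2\eta N$.*

So for most agents, the local pattern that matters to a sampled model is visited once in $O(T)$ episodes. An entropy count would then give about $T\log D$ episodes, which is too weak for the $o(N)$ bound. We use a potential that is logarithmic while the truth has posterior mass below $1/T$, and of square-root type afterwards. This gives the factor $\log(2+D/R)$.

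### 4.4 Shared linear policies and two baselines

**Theorem 4.5.** *Fix $\gamma$, $d$, $|\mathcal S|$, $\varepsilon\le\gamma/(64d)$ and $\alpha>0$. There is a constant $a$ with the following property. Let $\mathcal C$ be any $D$-regular graph, or the family of all $d$-sets with $D=\binom{N-1}{d-1}$. If $|\mathcal A|=\lceil(\log D)^a\rceil$ and $D$ is large, then*

$$D^{1-\alpha}\le K(\mathcal C,\varepsilon)\le D(\log D)^{O(1)}.$$

*In the hard instances, the dynamics are deterministic and the components of the graph have at most $d$ agents. Each plan applies one shared linear map to fixed features of the agents.*

With the graph known, Theorem 4.1 needs only $(\log D)^{O(1)}$ episodes for the same local spaces. Hiding the graph is thus exponentially costly.

**Proposition 4.6.**

*(a) Suppose the learner sees only the number of winning agents, and not their identities. For $\varepsilon<\gamma/8$, more than $N/16$ episodes can be necessary, even for non-interacting agents.*

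*(b) Suppose all plans have the same initial distribution, and $\Pi$ contains the plan with independent uniform actions. Then $O(\log(2+D))$ episodes suffice for fixed $\gamma,\varepsilon,d,q$.*

Part (a) is a version of the lower bound of Bagnell and Ng (2005). With Corollary 4.2, it shows that for pairwise interactions local rewards beat a team reward asymptotically, even when nothing is known about the graph. Part (b) shows that the large costs above come from constraints that couple the agents' exploration.

## 5 Limitations and Conclusions

**Limitations.**

- The two sides of Theorem 4.1 use different densities, and they differ by the factor $\log(2+D/R)$. We do not know whether this factor is necessary.
- The theorem is a worst case over plan sets. Particular sets can be much easier, as Proposition 4.6(b) shows.
- The constants are exponential in the effective horizon, and we claim no computational efficiency.
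- Parent sets must be determined by local states, as in Le and Ta's model.

**Conclusion.** Sparsity alone does not make a dependence graph cheap to discover. When exploration is constrained, the worst-case cost is set by the induced matchings among the candidate parent sets. This holds both for finding a near-optimal team policy and for learning a model that evaluates every available policy.

## References

- A. Agarwal, A. Agarwal, L. Masoero, J. Whitehouse. Multi-armed bandits with network interference. arXiv:2405.18621, 2024.
- N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.*, 2013.
- J. A. Bagnell, A. Y. Ng. On local rewards and scaling distributed reinforcement learning. *NIPS*, 2005.
- S. Behnezhad, A. Ghafari. Fully dynamic matching and ordered Ruzsa–Szemerédi graphs. *FOCS*, 2024.
- F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
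- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- C. Diuk, L. Li, B. Leffler. The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. *ICML*, 2009.
- E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- J. Fox, H. Huang, B. Sudakov. On graphs decomposable into induced matchings of linear sizes. *Bull. Lond. Math. Soc.*, 2017.
- A. Gleich, E. Laber, A. Volfovsky. Adaptive policy learning under unknown network interference. arXiv:2605.11191, 2026.
- A. Goel, M. Kapralov, S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.
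- F. Jamshidi, M. Shahverdikondori, N. Kiyavash. Graph-dependent regret bounds in multi-armed bandits with interference. arXiv:2503.07555, 2025.
- T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- B. G. Le, V. C. Ta. Explicit credit assignment through local rewards and dependence graphs in multi-agent reinforcement learning. arXiv:2601.21523, 2026.
- G. Qu, A. Wierman, N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. *L4DC*, 2020.
- A. Rosenberg, Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. *NeurIPS*, 2021.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, 1978.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

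## Appendix A. Related Work

**Local rewards with a known graph.** Bagnell and Ng (2005) separate local from global rewards, given suitable exploration. Qu et al. (2020) give scalable methods for finding approximate stationary points. Jamshidi et al. (2025) obtain per-agent regret that does not grow with $N$ in one-step problems. Our known-graph bound is included as a baseline. From Le and Ta (2026) we take the model and the graph-learning question, but we use none of their theorems.

**Unknown structure.** The closest learning results are those of Diuk et al. (2009) and Rosenberg and Mansour (2021). They treat more general factored MDPs, and they pay for every candidate parent set. For bandits with interference, Agarwal et al. (2024) use independent uniform exploration. Gleich et al. (2026) study posterior sampling and edge recovery under a treatment budget. To our knowledge, no earlier work characterizes the cost of a hidden graph by induced matchings.

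**Ruzsa–Szemerédi graphs.** Goel et al. (2012) characterize the size of matching covers through these graphs, which is the closest result in spirit. Behnezhad and Ghafari (2024) bound the cost of dynamic matching through an ordered variant. Our construction in C.3 uses Behrend's (1946) sphere argument. Related geometric constructions appear in Fischer et al. (2002) and Alon et al. (2013).

**Proof techniques.** We build on the analysis of posterior sampling by Russo and Van Roy (2016), and on its minimax use by Bubeck et al. (2015). Decoupling and Hellinger arguments appear in Zhang (2022) and Foster et al. (2021). Lattimore and Szepesvári (2019) use a square-root potential to remove a logarithm from bandit regret.

## Appendix B. Proof of the Upper Bound in Theorem 4.1

### B.1 Proof of Lemma 4.4

The symbols that have probability below $1/(2T)$ at coordinate $j$ have total probability at most $|\Sigma|/(2T)\le\eta$. So the rare indices with $e_j=\{j\}$ number at most $\eta N$ in expectation.

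Suppose, for a contradiction, that the rare indices with $e_j\in\mathcal C$ number more than $\eta N$ in expectation. Take $T$ independent copies $(Y_l,e_{l,1},\dots,e_{l,N})$, and an independent uniform word $w\in\Sigma^N$. Call $(l,j)$ *good* if $e_{l,j}\in\mathcal C$ and, among the $T$ words, exactly $Y_l$ agrees with $w$ on $e_{l,j}$.

Condition on copy $l$, and let $j$ be rare in it with $e_{l,j}\in\mathcal C$. The word $w$ agrees with $Y_l$ on $e_{l,j}$ with probability at least $|\Sigma|^{-d}$. Independently, no other copy agrees with $Y_l$ there with probability at least $1/2$, by a union bound. So the expected number of good pairs is at least $2\xi TN$. Fix an outcome with at least that many.

At least $\xi T$ values of $l$ have $\xi N$ or more good indices. Each set $e_{l,j}$ meets at most $d^2$ sets of the same copy, counting itself. For each such $l$, greedy selection therefore gives a matching $F_l$ of at least $\xi N/d^2$ good edges.

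The word $Y_{l'}$ agrees with $w$ on all of $V(F_{l'})$. By goodness, $V(F_{l'})$ contains no edge of $F_l$ for $l\neq l'$. We have found at least $\xi T>\mathrm{RS}(\mathcal C,\xi/d^2)$ matchings as in Definition 2.1, a contradiction. ∎

### B.2 Propagation of errors

**Lemma B.1.** *For $M,B,B'\in\mathcal M(\mathcal C)$ and every plan $\pi$,*

$$|J_M(\pi)-J_B(\pi)|\le\gamma^H+d^H\mathcal E_\pi(M,B),\tag{2}$$

$$\mathcal E_\pi(B,B')\le3Hd^H\big(\mathcal E_\pi(M,B)+\mathcal E_\pi(M,B')\big).\tag{3}$$

*Proof.* Couple a trajectory $x_t$ of $M$ with a trajectory $x_t'$ of $B$. Start them in the same state. Couple each agent's next states optimally, independently across agents. Give an agent equal actions whenever its two states agree. Let $b_t$ be the expected fraction of agents with $x_t^j\ne x_t'^j$, so that $b_0=0$.

We have $P^B_j(\cdot\mid x_t)=P^B_j(\cdot\mid x'_t)$ unless $\mathrm{Pa}^j_B(s_t'^j)$ contains a disagreeing agent. Each agent lies in at most $d$ of these sets, so

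$$b_{t+1}\le d\,b_t+\mathbb E\,\tau_{M,B}(x_t).$$

Hence $b_t\le d^{H-1}\mathcal E_\pi(M,B)$ for $t\le H$, which gives (2).

The same count, applied to the parent sets of both $B$ and $B'$, gives

$$\mathbb E\,\tau_{B,B'}(x_t')\le\mathbb E\,\tau_{B,B'}(x_t)+2d\,b_t\le\mathbb E\,\tau_{M,B}(x_t)+\mathbb E\,\tau_{M,B'}(x_t)+2d\,b_t .$$

Summing over $t<H$ gives (3). ∎

### B.3 Types and the potential

Fix $\eta\in(0,1)$. Let $T$ be as in Lemma 4.4, with $\Sigma=(\mathcal S\times\mathcal A)^d$.

Group the distributions on $\mathcal S$ by rounding their entries down to multiples of $\eta^2/q$, and choose one representative from each group. There are at most $(2q/\eta^2)^q$ groups. Every distribution is within Hellinger distance $\eta$ of its representative.

The *type* $Z_{j,s}(M)$ records $\mathrm{Pa}^j_M(s)$, together with the representative of $P_j^M$ at each configuration of these parents with $s^j=s$. For each $(j,s)$, the number of types is at most

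$$\Lambda=(D+1)(2q/\eta^2)^{q^{d+1}}.$$

A type $z$ defines a kernel $P^z(\cdot\mid x)$ for those $x$ with $s^j=s$. This kernel depends only on the parent set recorded in $z$.

Draw $M$ from the prior and run Algorithm 1. Let $O_k$ consist of the two samples and the trajectory $x_0,\dots,x_H$ of episode $k$. Let $\mathcal F_k=(O_1,\dots,O_{k-1})$. Given $\mathcal F_k$, the models $M,M_k',M_k''$ are independent and identically distributed.

For fixed $(j,s)$, write $Z=Z_{j,s}(M)$ and $\nu_k(z)=\Pr(Z=z\mid\mathcal F_k)$. When $\nu_k(z)>0$, let $h_k(z)$ be the Hellinger distance between the law of $O_k$ given $(\mathcal F_k,Z=z)$ and its law given $\mathcal F_k$. Define

$$I_k^{j,s}=\sum_{z:\,\nu_k(z)>0}\min\{T\nu_k(z),1\}\,h_k(z)^2,\qquad I_k=\frac1N\sum_{j,s}I_k^{j,s}.$$

**Lemma B.2.** $\sum_{k\le K}\mathbb E\,I_k\le4qT\log\big(1+\sqrt{\Lambda/T}\big)$.

*Proof.* Fix $(j,s)$ and put $W_k=\nu_k(Z)^{-1/2}$. Let $p_z$ and $p$ be the two laws that define $h_k(z)$. Bayes' rule gives $\nu_{k+1}(z)=\nu_k(z)p_z(O_k)/p(O_k)$. Therefore

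$$\mathbb E[W_{k+1}\mid\mathcal F_k,Z]=W_k\sum_o\sqrt{p_Z(o)p(o)}=W_k\big(1-\tfrac12h_k(Z)^2\big).$$

The function $\phi(w)=\log(1+w/\sqrt T)$ is nonnegative and concave, and

$$w\phi'(w)=\frac{w}{\sqrt T+w}\ge\frac12\min\Big\{1,\frac{w^2}{T}\Big\}.$$

Bounding $\phi$ by its tangent at $W_k$ gives

$$\mathbb E\,\phi(W_k)-\mathbb E\,\phi(W_{k+1})\ge\frac14\,\mathbb E\Big[\min\Big\{1,\frac1{T\nu_k(Z)}\Big\}h_k(Z)^2\Big]=\frac{\mathbb E\,I_k^{j,s}}{4T}.$$

Also $\mathbb E\,W_1=\sum_z\sqrt{\nu_1(z)}\le\sqrt\Lambda$, so $\mathbb E\,\phi(W_1)\le\log(1+\sqrt{\Lambda/T})$ by Jensen's inequality. Telescope in $k$, sum over $s$, and average over $j$. ∎

### B.4 One episode

**Lemma B.3.** *Fix $t<H$, and let $X$ be $x_t$ in episode $k$. For $B\in\{M_k',M_k''\}$,*

$$\mathbb E[\tau_{M,B}(X)\mid\mathcal F_k]\le12\eta+64I_k/\eta^2 .$$

*Proof.* Condition on $\mathcal F_k$ throughout, and let $\mu$ be the law of $X$.

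*Step 1: a reference kernel.* For each $(j,s)$, choose a type $z^\circ_{j,s}$ that minimizes $h_k$ among the types of positive posterior mass. For $x$ with $s^j=s$, let $P_j^\circ(\cdot\mid x)$ be its kernel. For each type $z$ of positive mass, define

$$U_{j,s,z}=\big\{x:\ s^j=s,\ \ h\big(P^z(\cdot\mid x),P_j^\circ(\cdot\mid x)\big)>3\eta\big\}.$$

We claim that

$$\mu(U_{j,s,z})\le16\,h_k(z)^2/\eta^2.\tag{4}$$

Let $\rho$ be the law of $(X,s^j_{t+1})$. Write its law given $Z_{j,s}(M)=z$ as $\mu_z\otimes Q_z$. Then $Q_z(\cdot\mid x)$ is a mixture of kernels of models of type $z$. Where $\mu_z(x)=0$, define it to be any one such kernel. By convexity of $h^2$, it is within $\eta$ of $P^z(\cdot\mid x)$ whenever $s^j=s$.

Data processing gives

$$h(\mu_z\otimes Q_z,\rho)\le h_k(z),\qquad h(\mu\otimes Q_z,\mu_z\otimes Q_z)=h(\mu,\mu_z)\le h_k(z).$$

The same bounds hold for $z^\circ=z^\circ_{j,s}$, and $h_k(z^\circ)\le h_k(z)$. By the triangle inequality,

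$$\mathbb E_{x\sim\mu}\,h\big(Q_z(\cdot\mid x),Q_{z^\circ}(\cdot\mid x)\big)^2=h(\mu\otimes Q_z,\mu\otimes Q_{z^\circ})^2\le16\,h_k(z)^2.$$

On $U_{j,s,z}$ the integrand exceeds $\eta^2$. This proves (4).

*Step 2: decoupling the model from the trajectory.* Let $B$ be any of $M,M_k',M_k''$. It has the posterior law, although it may be correlated with $X$. Call $j$ *bad with label $(s,z)$* if $Z_{j,s}(B)=z$ and $X\in U_{j,s,z}$. If $j$ is not bad with any label, then $P_j^B(\cdot\mid X)$ is within Hellinger distance $4\eta$ of $P_j^\circ(\cdot\mid X)$.

Define a word $y(x)\in\Sigma^N$ as follows. Its $j$th symbol lists $x^j$ and then the values $x^i$ of the other parents recorded in $z^\circ_{j,s^j}$, padded to length $d$. Apply Lemma 4.4 to $Y=y(X)$, taking $e_j$ to be the parent set of $j$ in $B$ at $X$. At most $2\eta N$ indices are rare in expectation.

Suppose $j$ is bad with label $(s,z)$ and is not rare. If $y(x)$ agrees with $Y$ on $e_j$, then $x$ agrees with $X$ on the parent set of $z$. Since $j\in e_j$, it also agrees with $X$ on the parent set of $z^\circ_{j,s}$. Hence $x\in U_{j,s,z}$. As $j$ is not rare, this gives $\mu(U_{j,s,z})\ge1/(2T)$.

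For fixed $(j,s,z)$, abbreviate $U=U_{j,s,z}$. The event just considered has probability at most

$$\nu_k(z)\,\mathbf 1\{\mu(U)\ge1/(2T)\}\le2T\nu_k(z)\,\mu(U).$$

It also has probability at most $\mu(U)$, because it requires $X\in U$. By (4), its probability is at most $32\min\{T\nu_k(z),1\}h_k(z)^2/\eta^2$.

Summing over labels and averaging over agents, the expected fraction of bad agents is at most $2\eta+32I_k/\eta^2$. Thus

$$\mathbb E\,\frac1N\sum_j\mathrm{TV}\big(P^B_j(\cdot\mid X),P^\circ_j(\cdot\mid X)\big)\le6\eta+32I_k/\eta^2.$$

Add this bound for $M$ to the bound for $M_k'$ or $M_k''$. ∎

### B.5 Completing the proof

Choose $H\ge1$ with $\gamma^H\le\varepsilon/4$, and set

$$\eta=\frac{\varepsilon}{320H^2d^{2H}},\qquad K=\Big\lceil256\,q\,T\,\eta^{-3}\log\big(1+\sqrt{\Lambda/T}\big)\Big\rceil .$$

The pairs $(M,M_k'')$ and $(M_k',M_k'')$ have the same law. By the choice of $\pi_k$, inequality (3) and Lemma B.3,

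$$\mathbb E\,\mathcal L(M,M_k'')=\mathbb E\,\mathcal E_{\pi_k}(M_k',M_k'')\le6H^2d^H\big(12\eta+64\,\mathbb E I_k/\eta^2\big).$$

By Lemma B.2, the average over $k\le K$ is at most $78H^2d^H\eta$.

Replace each transition distribution of the returned model by its representative, keeping the parent sets. Call the result $\widehat M$. This adds at most $H\eta$ to the loss, so

$$\mathbb E\,\mathcal L(M,\widehat M)\le79H^2d^H\eta\le\frac{\varepsilon}{4d^H}.\tag{5}$$

There are finitely many plans, truncated trajectories and rounded outputs. So there are finitely many deterministic learners, and Algorithm 1 with rounding is a mixture of them.

We use the following form of the minimax theorem. If the loss is bounded and the minimizing player has finitely many pure strategies, then some mixed strategy has worst-case loss equal to the supremum of the Bayes loss over finitely supported priors. Since (5) holds for every such prior, one randomized learner satisfies (5) for every fixed $M\in\mathcal M(\mathcal C)$.

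The first quantity in (1) is at most $\mathbb E\,\mathcal L(M,\widehat M)+\gamma^H\le\varepsilon$. The second is at most $\varepsilon/2$, by (2) and (5). A plan that is optimal for $\widehat M$ therefore loses at most $\varepsilon$ in expectation.

It remains to bound $K$. Put $R_0=1+\mathrm{RS}(\mathcal C,\xi/d^2)$, so that $R_0\le T\le2R_0/\xi$. For fixed $\gamma,\varepsilon,d$, both $1/\xi$ and $\log(\Lambda/(D+1))$ are $q^{O(1)}$. Hence

$$K\le q^{O(1)}R_0\log(2+D/R_0).$$

For large $c$ we have $1/\kappa\le\xi/d^2$, and so $R\ge R_0$. The function $u\mapsto u\log(2+D/u)$ is increasing, which gives the stated bound. ∎

Since $R\le\kappa D$, we also obtain

$$K(\mathcal C,\varepsilon)\le\kappa^2D.\tag{6}$$

## Appendix C. Lower Bounds and Consequences

### C.1 Proof of Proposition 3.2 and the lower bound in Theorem 4.1

The models $M_l$ of Section 3 belong to $\mathcal M(\mathcal C)$. They satisfy $J_{M_l}(\pi^l)\ge2\gamma\delta$, and $J_{M_l}(\pi^{l'})=0$ for $l'\ne l$.

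Fix the learner's randomness, and answer each of its $K$ episodes with the trajectory in which everyone loses. Counting its output, it names at most $K+1$ plans. If $\pi^l$ is not among them, this is exactly its run in $M_l$, where it loses at least $2\gamma\delta$. Averaging over $l$ and the randomness gives

$$\varepsilon\ge2\gamma\delta\Big(1-\frac{K+1}{R}\Big).$$

For $\varepsilon\le\gamma\delta$, this forces $K\ge R/2-1$. The lower bound in Theorem 4.1 follows by taking the binary system of Definition 2.1 with $\delta=\varepsilon/\gamma$. ∎

### C.2 Proof of Corollary 4.2

**Lemma C.1.** *Suppose the complete graph on $D$ vertices has a signature system of size $R$ and density $\delta$. Then every $D$-regular graph has one of size at least $\delta R/8$ and density $\delta/16$, over the same alphabet.*

*Proof.* Choose a uniformly random map $f:[N]\to[D]$. Independently, keep each edge with probability $1/4$. Give a kept edge colour $l$ if its image belongs to $F_l$. A fixed edge receives colour $l$ with probability at least $\delta/(2D)$.

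Condition on this event and on the images of its two endpoints. Each adjacent edge then has colour $l$ with probability $1/(4D)$. So with probability at least $1/2$, no adjacent edge has that colour. The isolated edges of colour $l$ thus form a matching $F_l'$ of expected size at least $\delta N/8$.

Fix an outcome with $\sum_l|F_l'|\ge\delta NR/8$. Since $|F_l'|\le N/2$, at least $\delta R/8$ of these matchings have size at least $\delta N/16$. Together with the words $y_l\circ f$, they form a signature system. ∎

We use three published facts.

1. For the complete graph on $n$ vertices, $\mathrm{RS}(\cdot,1/7)\ge n^{\Omega(1/\log\log n)}$ (Fischer et al., 2002).
2. For the same graph and every fixed $\delta>0$, $\mathrm{RS}(\cdot,\delta)=o(n)$ (Ruzsa and Szemerédi, 1978).
3. For $D\ge2$, the $D$-dimensional hypercube splits into $2D$ induced matchings of size $N/4$ (Fox et al., 2017, Proposition 3.1).

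If the graph is known, let $\mathcal C$ consist of its non-singleton parent sets. The sparsity condition holds at every joint state, so each agent is ever a parent of at most $d$ agents. Thus we can take $D=d|\mathcal S|$, and (6) gives the first row.

The second row follows from fact 1, Lemma C.1, Proposition 3.2 and (6). The third follows from fact 3, Proposition 3.2 and (6).

The lower bound in the last row is a case of the second row. For its upper bound, fact 2 gives $R/D\to0$ in Theorem 4.1, and $u\log(2+1/u)\to0$ as $u\to0$. ∎

### C.3 Proof of Theorem 4.5

The upper bound is (6). For the lower bound, we build a signature system in the family of all $d$-subsets of $[n]$.

Fix an integer $b\ge1$. Let $m$ be the largest integer with $d(2m^{b+1})^m\le n$, and put $L=m^b$ and $W=2mL$. A *block* consists of the agents $(u,g)$ with $u\in\{0,\dots,W-1\}^m$ and $0\le g<d$. Disjoint blocks cover at least half of $[n]$. The remaining agents get the feature $u=0$.

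By pigeonhole, some $\Theta\subseteq\{0,\dots,L-1\}^m$ with $|\Theta|\ge L^m/(mL^2)$ consists of vectors of equal Euclidean norm. For $\theta\in\Theta^{d-1}$, let the word $y_\theta$ give an agent with feature $u$ the symbol

$$\big(\langle\theta_1,u\rangle,\dots,\langle\theta_{d-1},u\rangle\big).$$

In each block, let $F_\theta$ contain the edges

$$\{(u,0),(u+\theta_1,1),\dots,(u+\theta_{d-1},d-1)\},\qquad u\in\{0,\dots,W-L\}^m.$$

These edges are disjoint, and there are at least $W^m(1-\frac1{2m})^m\ge W^m/2$ of them per block. So the density is at least $1/(4d)$.

Suppose $y_{\theta'}$ agrees with $y_\theta$ on an edge of $F_\theta$. Subtracting the symbols at $(u+\theta_g,g)$ and $(u,0)$ gives $\langle\theta_g',\theta_g\rangle=\|\theta_g\|^2$ for each $g\ge1$. The norms are equal, so $\theta'=\theta$. We therefore have a signature system.

As $n\to\infty$,

$$\log n=(b+1+o(1))\,m\log m,\qquad\log|\Theta|\ge(b-o(1))\,m\log m .$$

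So the system has size at least $n^{(d-1)b/(b+1)-o(1)}$. Its alphabet has size at most $(mLW)^{d-1}\le(\log n)^{O(bd)}$.

Choose $b$ with $1/(b+1)<\alpha$. For the family of all $d$-sets, take $n=N$ and apply Proposition 3.2. For a $D$-regular graph, use the construction with pairs and $n=D$. Lemma C.1 transfers it with density $1/128$, and Proposition 3.2 applies again. ∎

### C.4 Proof of Proposition 4.6

**(a)** Use the start, win and lose states of Section 3. Let $n=\lfloor N/2\rfloor$ agents win by independent fair coins. Each other agent $j$ wins exactly when its first action equals a hidden uniform bit $z_j$. The plans are all binary joint actions.

Flipping $z_j$ shifts the law of the observed count by one. Let $p_i$ be the $\mathrm{Bin}(n,\frac12)$ probabilities. The squared Hellinger distance of this shift is at most

$$\sum_i\frac{(p_i-p_{i-1})^2}{p_i+p_{i-1}}=2\,\mathbb E_{i\sim\mathrm{Bin}(n+1,1/2)}\Big(\frac{n+1-2i}{n+1}\Big)^2=\frac2{n+1}.$$

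This holds for every plan. Over $K$ adaptive episodes, the affinity $1-h^2/2$ is therefore at least $(1-\frac1{n+1})^K$, so $h^2\le2K/(n+1)$.

If $K\le N/16$, the total variation distance is at most $1/2$. The output then gets each $z_j$ wrong with probability at least $1/4$, and its expected loss is at least $\gamma/8$.

**(b)** Let $\pi^u$ be the uniform plan. We can sample $x^i_t$ recursively. First sample $x^i_{t-1}$, then its other parents, and then draw $s^i_t$ and $a^i_t$, reusing any values already drawn. For $t<H$, evaluating the $j$th term of $\tau_{M,B}(x_t)$ in this way draws at most $2d^{H+1}$ actions. Each action is at most $q$ times as likely under $\pi$ as under $\pi^u$. Hence

$$\mathcal L(M,B)\le q^{2d^{H+1}}\,\mathcal E_{\pi^u}(M,B).$$

Run Algorithm 1 with $\pi^u$ in every episode, and set $T=1$. Lemma B.2 and (4) hold with the same proofs.

In Step 2 of Lemma B.3, we now bound the probability of the label $(s,z)$ directly. For $B=M_k''$, which is independent of $X$, it equals $\nu_k(z)\mu(U)$. For $B=M$ it equals

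$$\nu_k(z)\,\mu_z(U)\le\nu_k(z)\big(2\mu(U)+2h_k(z)^2\big).$$

With (4), these bounds give $\mathbb E[\tau_{M,M_k''}(X)\mid\mathcal F_k]\le8\eta+50I_k/\eta^2$.

Take $\eta$ to be a sufficiently small constant and $K$ a sufficiently large constant multiple of $\log\Lambda$. Lemma B.2 then gives (5), and the minimax argument of B.5 applies unchanged. Since $\log\Lambda=O(\log(2+D))$, this proves the claim. ∎
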